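# Robust Newsvendor Games with Sparse Overlapping Marginals: The Trade-off between Group Size and Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers with bounded positive demands pool their inventory while knowing only the joint demand distributions of certain groups. Suppose that the groups have at most $k$ members and that a retailer belongs on average to at most $\Delta$ of them. When the number of retailers is at least a large constant times $k$, we prove that the smallest robust least core value which a choice of groups can guarantee for all consistent marginals is of order

$$\max\left\{\frac1k,\ \frac1{\sqrt\Delta},\ \frac1{\sqrt{k\ln(e+\Delta/k)}}\right\}.$$

This rate is attained by $\Delta$ random partitions. Neither randomized orders nor demand-dependent payments improve it. The same rate governs how accurately overlapping marginals determine the distribution of a sum.

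**Keywords:** Cooperative games; newsvendor games; Fréchet classes; overlapping marginals; least core.

## 1 Introduction

Retailers who order together must agree on a quantity and on a division of the profit. Both depend on how their demands move together, which is rarely known for a whole market. Formally, let $\mathcal N=\{1,\dots,N\}$ be the set of retailers, with unit cost $c$ and selling price $p$, $0<c<p$. Throughout, the demands $d_i$ lie in a fixed interval $[a,b]$ with $0<a<b$. Put $\alpha=1-c/p$. An order $y$ facing demand $D$ earns

$$\Pi(y,D)=p\min\{y,D\}-cy=p\left[\alpha y-(y-D)^+\right].$$

For a coalition $S$, write $d(S)=\sum_{i\in S}d_i$. Under a joint distribution $P$, let

$$v_P(y,S)=\mathbb E_P\,\Pi(y,d(S)),\qquad v_P(S)=\max_{y\ge0}v_P(y,S).$$

When $P$ is known, a stable division exists. Müller et al. [13] prove that some $\zeta\in\mathbb R^N$ satisfies $\zeta(\mathcal N)=v_P(\mathcal N)$ and $\zeta(S)\ge v_P(S)$ for all $S$. Montrucchio and Scarsini [12] and Chen and Zhang [2] obtain such allocations from shadow prices.

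Doan and Nguyen [5] assume instead that the retailers are partitioned into groups and that only the distribution within each group is known. They require stability under every joint distribution with these marginals, show that the resulting robust core can be empty, and turn to the least core. In [6], they allow overlapping marginals and give conditions for the existence of core solutions. These papers take the groups as given. We ask how large the groups must be, and how much they must overlap, before near stability can be guaranteed.

The underlying question about sums has its own literature. Rüschendorf [15] and Embrechts and Puccetti [7] derive bounds from multivariate marginals. Doan et al. [4] obtain tractable bounds when the groups overlap in a tree-like way. More recently, Zhao [18] studies when pairwise marginals identify expected shortfall in a fixed dimension, and Cristi et al. [3] show that all moments of an unbounded demand can leave the newsvendor order undetermined. To our knowledge, no earlier work determines the best accuracy obtainable with a given group size and overlap.

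The closest quantitative results come from other fields.

- Tian et al. [16] and Vinayak et al. [17] estimate the distribution of the biases of $n$ independent coins, each tossed $k$ times. They obtain the rates $1/k$ and $1/\sqrt{k\log n}$ in suitable ranges. Our upper bound uses the same trade-off between the degree and the coefficients of an approximating polynomial.
- Bogdanov et al. [1] relate distributions with equal $k$-dimensional marginals to polynomial approximation. The term $1/k$ in our rate is the familiar barrier of this kind. Our contribution is the dependence on the overlap.
- Radhakrishnan and Ta-Shma [14] prove bounds for extractors which give a barrier of order $1/\sqrt\Delta$ for averaging over groups.

These results do not give the lower bound that we need. Here the marginals are known exactly and may be combined with arbitrarily large weights of either sign. We must therefore construct distributions that agree exactly on every group of an arbitrary overlapping family. Our construction borrows the idea of spin squeezing by measurement from Kitagawa and Ueda [10] and Kuzmich et al. [11], but it uses only finite-dimensional linear algebra.

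### Contributions and paper outline

1. Section 2 states the main theorem. It determines the optimal guarantee, up to constants depending on $a,b,c,p$, for all $k$ and $\Delta$ and all $N$ above a constant multiple of $k$.
2. Section 3 shows that random partitions attain this guarantee. It also gives an explicit contract which protects coalitions of every size to the same relative accuracy.
3. Section 4 proves the matching lower bound for every family of groups and every contract.

## 2 Robust Newsvendor Games on a Cover

A *cover* is a finite family of subsets of $\mathcal N$, called *groups*, whose union is $\mathcal N$. Repeated groups are allowed. For positive integers $k$ and $\Delta$, it is a *$(k,\Delta)$-cover* if $|G|\le k$ for every group $G$ and $\sum_G|G|\le\Delta N$. The partitions of [5] have $\Delta=1$.

The *random $(k,\Delta)$-cover* is formed from $\Delta$ independent uniform permutations of $\mathcal N$. Each is cut into $\lfloor N/k\rfloor$ *full* groups of size $k$ and at most one smaller group. Every retailer then belongs to exactly $\Delta$ groups.

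A *Fréchet class* $\mathcal P$ on a cover is the set of all distributions on $[a,b]^N$ with prescribed marginals on the groups. We always assume that it is non-empty.

**Definition 1** (Doan and Nguyen [5]). A *decision* $(y,z)$ consists of an order with $v_P(y,\mathcal N)>0$ for all $P\in\mathcal P$, and shares $z\in\mathbb R^N$ with $z(\mathcal N)=1$. The *robust least core value* is

$$s(\mathcal P)=\inf_{(y,z)}\ \sup_{P\in\mathcal P}\ \max_{S\subsetneq\mathcal N}\left\{\frac{v_P(S)}{v_P(y,\mathcal N)}-z(S)\right\}.$$

We also consider agreements more general than fixed shares.

**Definition 2.** A *contract* consists of an order $y$, possibly random but independent of demand, and integrable payments $\phi_i(y,d)$ with $\sum_i\phi_i(y,d)=\Pi(y,d(\mathcal N))$.

Define

$$\varepsilon=\varepsilon(k,\Delta)=\max\left\{\frac1k,\ \frac1{\sqrt\Delta},\ \frac1{\sqrt{k\ln(e+\Delta/k)}}\right\}.$$

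**Theorem 1.** *There is a constant $C$, depending only on $a,b,c,p$, such that the following statements hold for all positive integers $k$ and $\Delta$.*

*(a) Let $N\ge k$. With probability at least $1-2^{-N}$, the random $(k,\Delta)$-cover has the following property. Every Fréchet class $\mathcal P$ on it satisfies $s(\mathcal P)\le C\varepsilon$ and admits a contract, with a deterministic order, such that*

$$\mathbb E_P\,\phi(S)\ge(1-C\varepsilon)\,v_P(S)\qquad\text{for all }P\in\mathcal P,\ S\subseteq\mathcal N.$$

*(b) Let $N\ge Ck$. Every $(k,\Delta)$-cover carries a Fréchet class $\mathcal P$ with $s(\mathcal P)\ge\varepsilon/C$. Moreover, for every contract there are $P\in\mathcal P$ and $S\subsetneq\mathcal N$ with*

$$v_P(S)-\mathbb E_P\,\phi(S)\ge\varepsilon N/C.$$

Consider a small target $\delta$ in a large market. It is met by taking both $k$ and $\Delta$ of order $\delta^{-2}$. This uses at most $2N$ marginals, whose dimension does not depend on $N$.

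In the range $N\ge Ck$, larger groups cannot bring the overlap below order $\delta^{-2}$. Smaller groups are possible down to order $\delta^{-1}$, but at that size the necessary and sufficient overlap is $\exp(\Theta(1/\delta))$.

The proofs also give a statement which does not involve the game. Let $W_1$ denote the Wasserstein distance on the line, that is, the $L^1$ distance between distribution functions.

**Corollary 1.** *For $N\ge Ck$, up to constant factors depending on $a$ and $b$,*

$$\min_{(k,\Delta)\text{-covers}}\ \sup_{P,P'}\ W_1\big(\mathrm{law}_P\,d(\mathcal N),\ \mathrm{law}_{P'}\,d(\mathcal N)\big)\asymp N\varepsilon(k,\Delta),$$

*where $P$ and $P'$ range over distributions on $[a,b]^N$ that agree on every group.*

Size and overlap help only if the groups are well spread, as the next example shows.

**Example 1.** Let $N\ge6$ retailers lie along a road, and let every group consist of at most $N/3$ consecutive retailers. However large the overlap, some Fréchet class has $s(\mathcal P)$ at least a positive constant depending only on $a,b,c,p$. The calculation is given in the Appendix.

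Below, $C$ may change from line to line. For a vector $x$, we write $\bar x$ for its average and $\bar x_G$ for its average over $G$.

## 3 Nearly Stable Allocations on Random Covers

### 3.1 Local Prices

With full information, the shadow price of demand is $p$ when stock is left over and $0$ when it runs out. We replace this step function by one whose expectation is determined by the marginals.

Call a function *local* if it is a sum of bounded measurable functions, each depending on the coordinates of a single group. Let $\mathcal T=\{0,1/N,\dots,1\}$.

**Definition 3.** A cover has *resolution* $\delta\ge1/N$ if, for every $t\in\mathcal T$, there is a local function $\Lambda_t:[0,1]^N\to[0,1]$ such that

$$\left|\Lambda_t(x)-\mathbb 1\{\bar x<t\}\right|\le\left(\frac{\delta}{|\bar x-t|}\right)^{3/2}\qquad\text{whenever }\bar x\ne t.$$

**Proposition 1.** *Let $\mathcal P$ be a Fréchet class on a cover with resolution $\delta$.*

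*(a) Some contract with a deterministic order satisfies $\mathbb E_P\,\phi(S)\ge v_P(S)-2pb\delta|S|$ for all $P\in\mathcal P$ and all $S$.*

*(b) For every $S$, the laws of $d(S)$ under any two members of $\mathcal P$ are within $W_1$ distance $16bN\delta$.*

*(c) $s(\mathcal P)\le C\delta$, where $C$ depends only on $a,b,c,p$.*

**Proof.** (a) Put $x=d/b$. Consider the functions $0,\Lambda_0,\Lambda_{1/N},\dots,\Lambda_1,1$, with labels $t=0,0,1/N,\dots,1,1$. Each of them satisfies

$$(\bar x-t)\Lambda(x)+(t-\bar x)^+=|\bar x-t|\cdot\left|\Lambda(x)-\mathbb 1\{\bar x<t\}\right|\le\delta.$$

Their expectations do not depend on $P\in\mathcal P$, and they start at $0$ and end at $1$. Hence some convex combination $\lambda$ of two consecutive functions has expectation $\alpha$ under every $P\in\mathcal P$.

Let $t$ be either of the two labels, and put $y=bNt$ and $D=d(\mathcal N)$. The left side of the display is $1$-Lipschitz in $t$, and $1/N\le\delta$. Therefore

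$$(D-y)\lambda+(y-D)^+\le2bN\delta. \tag{1}$$

Order $y$ and pay

$$\phi_i=p\lambda d_i+\frac1N\left[\Pi(y,D)-p\lambda D\right]. \tag{2}$$

Since $0\le\lambda\le1$, every order $\gamma$ satisfies $\Pi(\gamma,d(S))\le p[\alpha\gamma-\lambda(\gamma-d(S))]$. Taking expectations gives $v_P(S)\le p\,\mathbb E_P[\lambda d(S)]$. By (1) and $\mathbb E_P\lambda=\alpha$, the bracket in (2) has expectation at least $-2pbN\delta$. Summing (2) over $S$ proves (a).

(b) Now let $x_i=d_i/b$ on $S$ and $x_i=0$ elsewhere. Each $\Lambda_t(x)$ has the same expectation under $P,P'\in\mathcal P$. For every $u$, comparison with an integral gives

$$\frac1N\sum_{t\in\mathcal T}\min\left\{1,(\delta/|u-t|)^{3/2}\right\}\le6\delta+\frac1N.$$

Rounding $\bar x$ down to $\mathcal T$ shows that its two laws are at distance at most

$$\frac2N+\frac1N\sum_{t\in\mathcal T}\left|P(\bar x<t)-P'(\bar x<t)\right|\le12\delta+\frac4N\le16\delta.$$

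(c) Put $\Gamma=16pbN\delta$. By (b), each $v_P(\gamma,S)$ varies by at most $\Gamma$ over $\mathcal P$. Fix $P_0\in\mathcal P$, an optimal order $y$ for $P_0$, and a core allocation $\zeta$ for $P_0$, which exists by [13]. Let $V=v_{P_0}(\mathcal N)\ge(p-c)aN$ and $z=\zeta/V$. Note that $0\le\zeta(S)\le V$.

If $\Gamma\le V/2$, then $(y,z)$ is a decision and

$$\frac{v_P(S)}{v_P(y,\mathcal N)}-z(S)\le\frac{\zeta(S)+\Gamma}{V-\Gamma}-\frac{\zeta(S)}V\le\frac{4\Gamma}V\le C\delta.$$

Otherwise $\delta$ is bounded below by a positive constant, and the order $aN$ with equal shares gives $s(\mathcal P)\le b/a\le C\delta$. $\square$

The functions $\Lambda_t$ do not depend on the marginals. Fitting contract (2) is thus a one-dimensional search over expectations of known marginals. It requires neither a joint distribution nor an enumeration of coalitions.

### 3.2 Resolution of Random Covers

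All constants in this subsection are absolute.

**Theorem 2.** *For $N\ge k$, the random $(k,\Delta)$-cover has resolution $C\varepsilon(k,\Delta)$ with probability at least $1-2^{-N}$.*

The proof rests on three lemmas. The first turns good group averages into a price which stays away from $0$ and $1$.

**Lemma 1.** *Suppose that $M$ groups satisfy, for some $\sigma>0$,*

$$\frac1M\sum_G(\bar x_G-\bar x)^2\le\sigma^2\qquad\text{for all }x\in[0,1]^N. \tag{3}$$

*Then for each $t$ there is a local function $H$ with values in $[0,1]$ such that, with $\rho=|\bar x-t|$,*

$$\tfrac12(2+\rho/\sigma)^{-3/2}\le\min\{H,1-H\}\le\left|H-\mathbb 1\{\bar x<t\}\right|\le5(\sigma/\rho)^{3/2}.$$

**Proof.** Define $h(-r)=1-h(r)=\frac12(1+r)^{-3/2}$ for $r\ge0$, and let

$$H(x)=\frac1M\sum_Gh\big((t-\bar x_G)/\sigma\big).$$

The average of $|t-\bar x_G|/\sigma$ is at most $1+\rho/\sigma$, so Jensen's inequality gives the first bound. The second is immediate.

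For the third, the fraction of groups with $|\bar x_G-\bar x|>\rho/2$ is at most $\min\{1,4\sigma^2/\rho^2\}\le(2\sigma/\rho)^{3/2}$. Every other group has error at most $\frac12(2\sigma/\rho)^{3/2}$. $\square$

From now on, $M=\Delta\lfloor N/k\rfloor\ge\Delta N/(2k)$ is the number of full groups.

**Lemma 2.** *With probability at least $1-2^{-N-1}$, the full groups satisfy (3) with $\sigma^2=2/k+16/\Delta$.*

**Proof.** By convexity it suffices to treat $x\in\{0,1\}^N$. Fix $x$ and put $Z_G=(\bar x_G-\bar x)^+$. Hoeffding's inequality for sampling without replacement [8] gives $\Pr(Z_G>r)\le e^{-2kr^2}$, and so $\mathbb E\,e^{kZ_G^2}\le2$.

A uniformly permuted vector is negatively associated [9]. In particular, for non-negative functions of disjoint sets of coordinates, all monotone in the same direction, the expectation of the product is at most the product of the expectations. As the permutations are independent, $\mathbb E\exp(k\sum_GZ_G^2)\le2^M$.

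Thus $k\sum_GZ_G^2\le M+4N$ except with probability $e^{-4N}$. The negative parts behave in the same way. The total failure probability is at most $2^{N+1}e^{-4N}\le2^{-N-1}$, and $2(M+4N)/(kM)\le\sigma^2$. $\square$

These two lemmas suffice when $\Delta=O(k)$. For larger overlap we sharpen the price with a polynomial. Fix $t\in[0,1]$ and an integer $1\le L\le k$, and put

$$n=\lfloor k/L\rfloor,\qquad\tau=5/\sqrt n,\qquad A=3^{L+1}.$$

Let $B(u)$ be $(u-t)/\tau$ truncated to $[-1,1]$, and let $\beta(u)=\mathbb E\,B(\mathrm{Bin}(n,u)/n)$.

**Lemma 3.** *There is a polynomial $q(z)=\sum_{j=0}^Lq_jz^j$ mapping $[-1,1]$ into $[0,1]$, with $q(-1)=1$, $q(1)=0$ and $\sum_j|q_j|\le A$, such that*

$$\left|q(\beta(u))-\mathbb 1\{u<t\}\right|\le C\left(\frac{\tau}{L|u-t|}\right)^2\qquad\text{for }u\in[0,1],\ u\ne t.$$

**Proof.** Put $z_0=\beta(t)$ and $\rho=|u-t|$. Then $|z_0|\le1/(2\tau\sqrt n)=1/10$. With $X\sim\mathrm{Bin}(n-1,u)$,

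$$\beta'(u)=n\,\mathbb E\left[B\big((X+1)/n\big)-B(X/n)\right]\ge0.$$

By Chebyshev's inequality, both arguments lie within $2/\sqrt n$ of $u$ with probability at least $3/4$. Hence $\beta'(u)\ge1/(2\tau)$ when $\rho\le\tau/2$. For all $u$ it follows that

$$|\beta(u)-z_0|\ge\min\{\rho/(8\tau),\,1/4\}. \tag{4}$$

Let $m$ be the largest odd integer with $4m-3\le L$, so that $m\ge L/8$. With $T_m$ the Chebyshev polynomial, define the Jackson-type kernel $\mathcal K(v)=(T_m(v/2)/v)^4$ and

$$q(z)=\int_z^1\mathcal K(v-z_0)\,dv\Big/\int_{-1}^1\mathcal K(v-z_0)\,dv.$$

For $|v|\le2$ we have $|T_m(v/2)|=|\sin(m\arcsin(v/2))|$. Thus $\mathcal K(v)\le v^{-4}$ there, and $\mathcal K(v)\ge(m/\pi)^4$ for $|v|\le1/(2m)$. Consequently,

$$0\le-q'(z)\le CL^{-3}(z-z_0)^{-4}\qquad\text{on }[-1,1]. \tag{5}$$

The Chebyshev coefficients of $q$ are at most $2$ in absolute value, and the absolute coefficients of $T_j$ sum to at most $3^j$. Hence $\sum_j|q_j|\le A$.

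Suppose that $u>t$; the other case is symmetric. If $\rho\le2\tau$, then (4) and (5) give $q(\beta(u))\le\min\{1,C(\tau/(L\rho))^3\}$, which suffices.

If $\rho>2\tau$, Chebyshev's inequality gives $1-\beta(u)\le2/(n\rho^2)$. By (4) and (5), $|q'|\le CL^{-3}$ on $[\beta(u),1]$. So $q(\beta(u))\le CL^{-3}\tau^2/\rho^2$. $\square$

With these lemmas in hand, we return to the theorem.

**Proof of Theorem 2.** Let $C_1\ge3$ be a constant fixed below, and put $R=\Delta/k$. If $R<C_1$, Lemmas 1 and 2 give resolution $3\sigma\le C\varepsilon$. Otherwise take

$$L=\min\left\{k,\ \lfloor\ln R/\ln C_1\rfloor\right\},$$

so that $R\ge C_1^L$. We use the notation of Lemma 3 for each $t\in\mathcal T$. Note that $\sigma^2\le18/k\le\tau^2$.

*Step 1: an unbiased local function.* Given a full group $G$, draw $J_1,\dots,J_k$ independently and uniformly from $\mathcal N$. Choose a uniform injection $\iota$ of the set $\{J_1,\dots,J_k\}$ into $G$, and put $I_j=\iota(J_j)$.

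Each $I_j$ is uniform on $G$. Two of them coincide with probability $1/N$, and otherwise form a uniform pair of distinct members. If $G$ is itself uniformly random, the $I_j$ are independent and uniform on $\mathcal N$.

With independent uniform $U_j\in[0,1]$, form the bits $\xi_j=\mathbb 1\{U_j\le x_{I_j}\}$. Let $u_1,\dots,u_L$ be the averages of $L$ disjoint blocks of $n$ bits. Define

$$g_G(x)=\mathbb E\sum_{j=0}^Lq_jB(u_1)\cdots B(u_j),\qquad F=\frac1M\sum_Gg_G.$$

The function $F$ is local, and its expectation over the random cover is $f(x)=q(\beta(\bar x))$. The sum defining $g_G$ is bounded by $A$ and is $(A/\tau)$-Lipschitz in each $u_l$.

*Step 2: a uniform error bound.* Each member of $G$ is drawn once in expectation. Replacing it therefore changes $g_G(x)$ by at most $A/(n\tau)\le A/\sqrt n$. So a transposition in one permutation changes $F(x)$ by at most $2A/(M\sqrt n)$.

Reveal the $\Delta N$ entries of the permutations one at a time. The completions of two choices for the next entry are matched by a transposition, so the same bound holds for the martingale increments. Azuma's inequality and $n\ge k/(2L)$ give

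$$\Pr\big(|F(x)-f(x)|>r\big)\le2\exp\left(-\frac{r^2RN}{64A^2L}\right).$$

Take a union bound over $t\in\mathcal T$ and the grid of mesh $1/\lceil R\rceil$ in $[0,1]^N$. With probability at least $1-2^{-N-1}$, all these errors are at most $CA\sqrt{L\ln(R+2)/R}$. Assume from now on that this event and the event of Lemma 2 both occur.

For general $x$, round the coordinates independently and without bias to adjacent grid points, obtaining $x'$. Use the same $I_j$ and $U_j$ for both vectors. Given the indices, the differences $\xi'_j-\xi_j$ have mean zero and second moment at most $1/R$. Two of them are independent when their indices differ. Hence

$$\mathbb E(u'_l-u_l)^2\le\frac1R\left(\frac1n+\frac1N\right)\le\frac2{nR}.$$

It follows that $|\mathbb E\,g_G(x')-g_G(x)|\le AL/\sqrt R$ for every $G$. By averaging, the same holds for $F$ and for $f$. Therefore

$$|F(x)-f(x)|\le CAL\,R^{-1/3}\qquad\text{for all }x\in[0,1]^N. \tag{6}$$

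*Step 3: decay away from the threshold.* Suppose that $\rho=|\bar x-t|>2\tau$. If all $u_l$ lie within $\rho/2$ of $\bar x$, then every $B(u_l)$ equals the sign of $\bar x-t$. The sum defining $g_G$ is then exactly $\mathbb 1\{\bar x<t\}$.

Each $u_l$ has mean $\bar x_G$ and variance at most $1/(4n)+1/(4N)$. So $\mathbb E(u_l-\bar x)^2$, averaged over the groups, is at most $\sigma^2+1/n\le\tau^2$. Chebyshev's inequality and Lemma 3 give

$$|F(x)-f(x)|\le CAL\,\tau^2/\rho^2. \tag{7}$$

For $\rho>2\tau$, take the geometric mean of (6) and (7) with weights $1/4$ and $3/4$. For smaller $\rho$, use (6) alone. In both cases,

$$|F(x)-f(x)|\le C_2AL\,R^{-1/12}(2+\rho/\tau)^{-3/2},$$

where $C_2$ does not depend on $C_1$.

*Step 4: values in $[0,1]$.* Put $\omega=L^{-3/2}$. Since $A=3^{L+1}$ and $R\ge C_1^L$, a large enough $C_1$ ensures $C_2ALR^{-1/12}\le\omega/2$ for every $L$.

Let $H$ be given by Lemma 1 with $\tau$ in place of $\sigma$. Then $|F-f|\le\omega\min\{H,1-H\}$. Since $0\le f\le1$, the local function

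$$\Lambda_t=(1-\omega)F+\omega H$$

takes values in $[0,1]$. By Lemmas 1 and 3,

$$\left|\Lambda_t-\mathbb 1\{\bar x<t\}\right|\le\left|f-\mathbb 1\{\bar x<t\}\right|+2\omega\left|H-\mathbb 1\{\bar x<t\}\right|\le C\left(\frac\tau{L\rho}\right)^{3/2}.$$

Finally, $\tau/L\le C/\sqrt{kL}\le C\varepsilon$, and $\varepsilon\ge1/N$. $\square$

Theorem 1(a) follows from Theorem 2 and Proposition 1, because $v_P(S)\ge(p-c)a|S|$. So does the upper bound in Corollary 1.

## 4 Instability on Every Cover

### 4.1 Distributions with Equal Marginals

The lower bound comes from two distributions which no group can tell apart, but whose totals lie on opposite sides of a gap.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. For any $(k,\Delta)$-cover with $N\ge C_\eta k$, there are a number $m$ and distributions $Q_+,Q_-$ on $\{-1,1\}^N$ which agree on every group and satisfy*

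$$Q_+(\bar x\ge m+\varepsilon/C_\eta)\ge1-\eta,\qquad Q_-(\bar x\le m-\varepsilon/C_\eta)\ge1-\eta.$$

To see the idea, take independent signs with mean $\sin\theta$. Their group marginals are trigonometric polynomials of degree at most $k$ in $\theta$, which lets one hide a shift of order $1/k$. We construct a dependent family in which this degree is $O(1/\varepsilon)$ for all groups at once, while the overall average still tracks $\theta$.

We work with functions $\Psi$ from $\{0,1\}^N$ to a finite-dimensional complex Hilbert space, normed by $\|\Psi\|^2=2^{-N}\sum_\chi\|\Psi(\chi)\|^2$. Let $\chi^S$ be $\chi$ with the coordinates in $S$ flipped, and put $\kappa_i=2\chi_i-1$. Define

$$(X_i\Psi)(\chi)=\Psi(\chi^{\{i\}}),\qquad(Y_i\Psi)(\chi)=\mathrm i\kappa_i\,\Psi(\chi^{\{i\}}).$$

These are Hermitian involutions with $X_iY_i=-Y_iX_i$, and operators with different indices commute. Their averages over $i$ are denoted by $\bar X$ and $\bar Y$.

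We say that $\Psi$ has *bandwidth* $W$ if $\Psi(\chi)\perp\Psi(\chi')$ whenever $|\chi(G)-\chi'(G)|\ge W$ for some group $G$.

Fix an integer $K\ge4$ and let $w=\lceil K/\varepsilon\rceil$, so that $4\le w\le Kk$. We have

$$w>k\qquad\text{or}\qquad\Delta\le K^{-2}w^2e^{w^2/(2k)}. \tag{8}$$

Indeed, if $\varepsilon=1/k$, then $w>k$. If $\varepsilon=\Delta^{-1/2}$, then $w^2\ge K^2\Delta$. In the remaining case, $w^2\ge K^2k$ and $e^{w^2/(2k)}\ge\Delta/k$.

Two lemmas prepare the proof. The first limits the bandwidth, and the second concentrates the overall average.

**Lemma 4.** *There is a unit vector $\Phi$ of bandwidth $4w$ with*

$$\frac1N\sum_i\|X_i\Phi-\Phi\|^2\le\frac5{K^2}.$$

**Proof.** Let $(\mathbf e_j)_{j\in\mathbb Z}$ be orthonormal vectors, of which only finitely many will be used. For $j\in\mathbb Z$ and $0\le r<1$, put

$$\psi(j+r)=\cos(\pi r/2)\,\mathbf e_j+\sin(\pi r/2)\,\mathbf e_{j+1}.$$

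This curve of unit vectors is $(\pi/2)$-Lipschitz. Its inner products lie in $[0,1]$ and vanish when the arguments differ by at least $2$. With $h_w(r)=\operatorname{sign}(r)(|r|-w)^+/w$, define

$$\Phi(\chi)=\bigotimes_G\psi\big(h_w(\chi(G)-|G|/2)\big).$$

If $|r-r'|\ge4w$, then $|h_w(r)-h_w(r')|\ge2$. Hence $\Phi$ has bandwidth $4w$.

Flipping coordinate $i$ affects only the factors with $G\ni i$. Such a factor moves by at most $\pi/(2w)$, and it moves only if $|\chi(G)-|G|/2|>w/2$. For uniform $\chi$, this has probability at most $2e^{-w^2/(2k)}$ by Hoeffding's inequality. It is impossible if $w>k$.

We have $1-\prod_Gr_G\le\sum_G(1-r_G)$ for numbers $r_G\in[0,1]$. So the squared movement of the tensor product is at most the sum of the squared movements of its factors. The required average is therefore zero if $w>k$, and at most $5\Delta w^{-2}e^{-w^2/(2k)}$ otherwise. Now apply (8). $\square$

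**Lemma 5.** *There is a constant $C_K$, depending only on $K$, with the following property. If $N\ge C_Kk$, then some unit vector $\Psi$ of bandwidth $6w$ and some real $\mu$ satisfy*

$$\|(\bar Y-\mu)\Psi\|\le\frac C{Kw},\qquad\|(\bar X-1)\Psi\|\le\frac CK,$$

*where $C$ is absolute.*

**Proof.** Put $n=Kw$. Let $\mathcal F(u)=\sum_{|l|<n}f_le^{\mathrm ilu}$ be the Fejér kernel, with $f_l$ proportional to $n-|l|$ and normalized by $\sum_lf_l^2=1$. Then $\sum_l|f_l|\le\sqrt{2n}$ and $\sum_{l\in\mathbb Z}(f_l-f_{l-1})^2\le3/n^2$.

Let $\mu$ be uniform on $[-\pi,\pi]$. For $|u|\le1$ we have $|u-\mu|\le C|1-e^{\mathrm i(u-\mu)}|$. Parseval's identity therefore gives

$$\mathbb E|\mathcal F(u-\mu)|^2=1,\qquad\mathbb E|(u-\mu)\mathcal F(u-\mu)|^2\le C/n^2,$$

$$\mathbb E|\mathcal F(u\pm2/N-\mu)-\mathcal F(u-\mu)|^2\le4n^2/N^2.$$

Put $\Phi_\mu=\mathcal F(\bar Y-\mu)\Phi$, with $\Phi$ from Lemma 4. Diagonalizing all the $Y_i$ simultaneously gives $\mathbb E\|\Phi_\mu\|^2=1$ and $\mathbb E\|(\bar Y-\mu)\Phi_\mu\|^2\le C/n^2$. The commutation rules give

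$$(X_i-1)\Phi_\mu=\mathcal F(\bar Y-\mu)(X_i-1)\Phi+\left[\mathcal F(\bar Y-2Y_i/N-\mu)-\mathcal F(\bar Y-\mu)\right]X_i\Phi.$$

If $N\ge K^3k$, then $n/N\le1/K$. By convexity and Lemma 4,

$$\mathbb E\|(\bar X-1)\Phi_\mu\|^2\le10/K^2+8n^2/N^2\le18/K^2.$$

Comparing expectations, we can fix a value of $\mu$ for which

$$1+n^2\|(\bar Y-\mu)\Phi_\mu\|^2+K^2\|(\bar X-1)\Phi_\mu\|^2\le C\|\Phi_\mu\|^2. \tag{9}$$

It remains to restore the bandwidth. Since $e^{\mathrm il\bar Y}=\prod_i(\cos(l/N)+\mathrm i\sin(l/N)Y_i)$, we can write

$$\Phi_\mu=\sum_{S\subseteq\mathcal N}c_S\Big(\prod_{i\in S}Y_i\Big)\Phi,\qquad|c_S|\le\sqrt{2n}\,(n/N)^{|S|}.$$

Form $\Phi'$ by deleting every term for which $|S\cap G|\ge w$ for some group $G$. Each remaining term changes every $\chi(G)$ by less than $w$, so $\Phi'$ has bandwidth $6w$.

If $w>k$, nothing is deleted. Otherwise (8) gives $\Delta\le w^2e^{w/2}\le e^{2w}$. Using $\sqrt{2n}\le e^n$ and $n^w/w!\le e^n$, we obtain

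$$\begin{aligned}\|\Phi_\mu-\Phi'\|&\le\sqrt{2n}\sum_G\binom{|G|}w\left(\frac nN\right)^w\left(1+\frac nN\right)^N\\&\le e^{3n}\Delta\left(\frac kN\right)^{w-1}\le\left(e^{3K+2}\sqrt{k/N}\right)^w.\end{aligned}$$

By (9), $\|\Phi_\mu\|$ is bounded below by an absolute constant. For $C_K$ large enough, the last bound is therefore at most $\|\Phi_\mu\|/(2n)$ for every $w$.

The operators $\bar Y-\mu$ and $\bar X-1$ have norm at most $5$. By (9), the vector $\Psi=\Phi'/\|\Phi'\|$ has the required properties. $\square$

We can now build the two distributions.

**Proof of Theorem 3.** Take $\Psi$ and $\mu$ from Lemma 5. For each $\theta$, the operators $O_i=\cos\theta\,Y_i+\sin\theta\,X_i$ are commuting Hermitian involutions. Hence

$$Q_\theta(x)=\Big\|\prod_i\frac{1+x_iO_i}2\,\Psi\Big\|^2$$

is a probability distribution on $\{-1,1\}^N$. Under it, a polynomial $g(x)$ has expectation $\langle\Psi,g(O)\Psi\rangle$.

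From the definitions, $(O_i\Psi)(\chi)=\mathrm i\kappa_ie^{-\mathrm i\kappa_i\theta}\Psi(\chi^{\{i\}})$. For a subset $S$ of a group $G$, we have $\sum_{i\in S}\kappa_i=\chi(G)-\chi^S(G)$. Therefore

$$\mathbb E_{Q_\theta}\prod_{i\in S}x_i=2^{-N}\sum_\chi\Big(\prod_{i\in S}\mathrm i\kappa_i\Big)e^{-\mathrm i\theta(\chi(G)-\chi^S(G))}\left\langle\Psi(\chi),\Psi(\chi^S)\right\rangle.$$

The bandwidth removes every frequency of absolute value at least $6w$. These moments determine the marginal on $G$ linearly. So each marginal probability is a real trigonometric polynomial in $\theta$ of degree at most $6w$.

For any such polynomial $T$, Bernstein's inequality states that $\|T'\|_\infty\le6w\|T\|_\infty$. With $\theta_0=\eta/(12w)$, the functional $T\mapsto T(\theta_0)-T(-\theta_0)$ thus has norm at most $\eta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu=\nu^+-\nu^-$ on the circle of total variation at most $\eta$.

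The functional vanishes on constants, so $\nu^+$ and $\nu^-$ have a common mass $r\le\eta/2$. The probability distributions

$$Q_+=\frac{Q_{\theta_0}+\int Q_\theta\,d\nu^-(\theta)}{1+r},\qquad Q_-=\frac{Q_{-\theta_0}+\int Q_\theta\,d\nu^+(\theta)}{1+r}$$

then agree exactly on every group.

Put $m=\mu\cos\theta_0$. By Lemma 5,

$$\mathbb E_{Q_{\pm\theta_0}}(\bar x-m\mp\sin\theta_0)^2=\left\|\cos\theta_0\,(\bar Y-\mu)\Psi\pm\sin\theta_0\,(\bar X-1)\Psi\right\|^2\le\frac C{K^2w^2}.$$

Since $\sin\theta_0\ge\theta_0/2$, Chebyshev's inequality gives

$$Q_{\pm\theta_0}\big(\pm(\bar x-m)<\theta_0/4\big)\le C/(K\eta)^2.$$

Choose $K$, depending only on $\eta$, to make this at most $\eta/2$. The added mixtures have weight at most $\eta/2$, and $\theta_0/4\ge\eta\varepsilon/(96K)$. This proves the theorem. $\square$

### 4.2 Blocking Coalitions

It remains to turn the gap into a profitable deviation.

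**Proof of Theorem 1(b).** Apply Theorem 3 with $\eta=\min\{\alpha,1-\alpha\}/2$, and set $d_i=\frac{a+b}2+\frac{b-a}2x_i$. We obtain two members $P_+,P_-$ of one Fréchet class $\mathcal P$ and a level $y_0$ such that

$$P_+\big(d(\mathcal N)\ge y_0+g\big)\ge1-\eta,\qquad P_-\big(d(\mathcal N)\le y_0-g\big)\ge1-\eta, \tag{10}$$

where $g=(b-a)N\varepsilon/(2C_\eta)$.

The right derivative of $v_P(y,\mathcal N)$ in $y$ is $p[\alpha-P(d(\mathcal N)\le y)]$. Under $P_+$ it is at least $p\eta$ for $y<y_0+g$. Under $P_-$ it is at most $-p\eta$ for $y\ge y_0-g$. Thus an order $y\le y_0$ loses at least $p\eta g$ against the optimum under $P_+$, and an order $y\ge y_0$ loses as much under $P_-$.

Any contract, randomized or not, therefore has expected total profit at most $v_P(\mathcal N)-\ell$ for some $P\in\{P_+,P_-\}$, where $\ell=p\eta g/2$.

Consider the coalitions $S_i=\mathcal N\setminus\{i\}$. Their expected payments average at most

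$$(1-1/N)\left(v_P(\mathcal N)-\ell\right)\le v_P(\mathcal N)-\ell/2.$$

On the other hand, $v_P(S_i)\ge v_P(\mathcal N)-pb$, because $\Pi$ is $p$-Lipschitz in demand. Some $S_i$ consequently gains at least $\ell/2-pb$ by leaving. Since $N\varepsilon\ge N/k$, this gain is at least $\ell/4\ge\varepsilon N/C$ once $N/k$ exceeds a suitable constant.

A decision $(y,z)$ is the contract $\phi_i=z_i\Pi(y,d(\mathcal N))$. Dividing the gain by $v_P(y,\mathcal N)\in(0,(p-c)bN]$ gives $s(\mathcal P)\ge\varepsilon/C$. $\square$

With $\eta=1/4$ in (10), the two distribution functions differ by at least $1/2$ on an interval of length $2g$. This gives the lower bound in Corollary 1.

## 5 Conclusion

For bounded positive demands and $N\ge Ck$, we have determined up to constant factors the stability that groups of size $k$ and overlap $\Delta$ can guarantee. A linear number of small random groups suffices for any fixed accuracy. Partitions in this range, and groups of neighbours as in Example 1, leave a constant worst-case instability.

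We have not optimized the constants. The lower bound does not treat groups containing more than a small fixed fraction of the retailers, nor covers chosen adaptively after some marginals have been seen. We leave both cases open.

## Appendix: Calculation for Example 1

Let $n=\lfloor N/3\rfloor\ge N/4$. Let $\mathcal A$ and $\mathcal B$ be the first and last $n$ retailers, so that no group meets both. Give the remaining set $\mathcal C$ constant demand $a$, and let $U$ be uniform on $\{a,b\}$.

Under $P$, every retailer in $\mathcal A\cup\mathcal B$ has demand $U$. Under $P'$, those in $\mathcal B$ have demand $a+b-U$ instead. The two distributions agree on every group.

Put

$$V=(p-c)n(a+b),\qquad V_0=(p-c)a|\mathcal C|,\qquad\ell=n(b-a)\min\{c,p-c\}.$$

Under $P'$ the total demand of $\mathcal A\cup\mathcal B$ is constant, so $v_{P'}(\mathcal A\cup\mathcal B)=V$ and $v_{P'}(\mathcal N)=V+V_0$. Under $P$ we have $v_P(\mathcal C)=V_0$, and comparing the two extreme orders gives $v_P(\mathcal N)=V+V_0-\ell$.

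For any decision, add the excess of $\mathcal A\cup\mathcal B$ under $P'$ to the excess of $\mathcal C$ under $P$. Their shares sum to one, so

$$2s(\mathcal P)\ge\frac V{V+V_0}+\frac{V_0}{V+V_0-\ell}-1\ge\frac{V_0\,\ell}{(V+V_0)^2}.$$

Each of $V$, $V_0$ and $\ell$ is of order $N$, so the right side is bounded below by a positive constant.
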